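# The Oracle Property of Cox's Broken Adaptive Ridge Regression with Rare Events and Arbitrarily Rare Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cox's broken adaptive ridge (CoxBAR) regression was designed for large survival data sets with rare events and sparse covariates, but its existing oracle theory excludes both features. We prove the oracle property when the event rate may vanish and the noise covariates are indicators or counts with row sums at most $r_n$. These covariates may be arbitrarily rare, duplicated or otherwise dependent, and their number may exceed $n$ by any amount. No screening is used. With $q_n$ sufficiently strong signals among $p_n$ covariates, the penalty need only satisfy
$$\lambda_n\ge \ln\min(p_n,n)+12\ln\{q_nr_n\ln(nr_n)\}.$$
Selection can fail when $\lambda_n\le\ln\min(p_n,n)-5\ln\ln n$. For $p_n\le n$, the critical penalty is therefore twice the value suggested by Gaussian theory.

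## 1. Introduction

Registries and claims databases describe each patient by a short list of codes from a very large dictionary, and few patients experience the outcome of interest. Kawaguchi, Suchard, Liu and Li (2017) call these *sparse high-dimensional massive sample size* (sHDMSS) data. Their trauma example has 210,555 patients, 125,952 binary covariates and a 2% event rate. For such data they proposed CoxBAR, the limit of a sequence of reweighted Cox ridge regressions. Their Theorem 2.1 states that it is selection consistent and has the limiting distribution of the oracle estimator.

That theorem does not cover sHDMSS data, for three reasons. First, it requires $p_n^4/n\to0$, so larger models must be screened beforehand. Second, it bounds the eigenvalues of the information per subject away from zero. This fails if the event rate vanishes, if one indicator has vanishing prevalence, or if two noise covariates coincide. Lastly, its proof (Lemma A.4 there) requires $\lambda_n/p_n\to\infty$, so it covers the recommended choice $\lambda_n=\ln n$ only when $p_n=o(\ln n)$.

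Reweighted ridge iterations were used for sparse recovery by Gorodnitsky and Rao (1997). Frommlet and Nuel (2016) showed that, in orthogonal linear regression, the parameter $\lambda$ acts like an $L_0$ penalty of size $4\lambda$. The largest of $p_n$ independent $\chi_1^2$ variables is about $2\ln p_n$, which suggests the critical value $\frac12\ln p_n$. Oracle theorems for broken adaptive ridge have since been obtained for linear models (Dai et al., 2018), interval censoring (Zhao et al., 2020) and competing risks (Kawaguchi et al., 2021), with nonsingular information and fewer fitted covariates than observations. Cubadda et al. (2026) allow polynomial dimension and a logarithmic penalty in vector autoregressions, and obtain error bounds under restricted curvature. High-dimensional oracle results for other Cox estimators (Bradic et al., 2011; Nishiyama, 2026) assume correlation or restricted eigenvalue conditions. Rare events and rare features have been studied for other models by Wang et al. (2026) and Yan and Bien (2021).

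This paper removes all three restrictions for the unmodified CoxBAR iteration with time-independent covariates, and identifies the critical penalty. The main difficulty is that, with rare covariates, the partial likelihood is far from quadratic and often has no maximizer. Bounds that hold for every design are too large for our purpose: in logistic regression the worst-case log-likelihood ratio for $m$ covariates has order $m\ln(en/m)$ (Chardon et al., 2026). Our key step, Lemma A.3, is a covering bound for sparse integer designs that avoids this extra $\ln n$ per covariate.

Several ingredients are borrowed. The covering bound uses the observation of Chow (1961) that a threshold set is determined by its size and the sum of its points. We also use Hellinger bounds for likelihood ratios (Wong and Shen, 1995), least favorable directions (Murphy and van der Vaart, 2000), and Maurey's random rounding (Pisier, 1981). Our potential function is a truncated form of the logarithmic descent function familiar from reweighted least squares.

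Section 2 defines the estimator and states the results. Section 3 discusses their scope. All proofs are in the Supplementary Material.

## 2. Methodology

### 2.1. The estimator

The data are $n$ independent copies $(\tilde T_i,\delta_i,x_i)$ of $(\tilde T,\delta,x)$, where $\tilde T=\min(T,T^c)$ and $\delta=I(T\le T^c)$. The censoring time $T^c\le1$ is independent of $T$ given the time-independent vector $x\in\mathbb R^{p_n}$, and $T$ has hazard $h_0(t)\exp(x^T\beta_0)$. The entire distribution may depend on $n$.

Split $x=(z,y)$ into $q_n\ge1$ signal covariates and $p_n-q_n$ noise covariates. Split coefficient vectors in the same way, so that $\beta_0=(\beta_{01},0)$. With $Y_i(t)=I(\tilde T_i\ge t)$, the log-partial likelihood is
$$
l_n(\beta)=\sum_{i=1}^n\delta_i\Big\{x_i^T\beta-\ln\sum_{i'=1}^nY_{i'}(\tilde T_i)e^{x_{i'}^T\beta}\Big\}.
$$
For $\xi_n,\lambda_n>0$, define
$$
\hat\beta^{(0)}=\arg\min_\beta\{-2l_n(\beta)+\xi_n\|\beta\|^2\},\qquad
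\hat\beta^{(k)}=\arg\min_\beta\Big\{-2l_n(\beta)+\lambda_n\sum_j\frac{\beta_j^2}{(\hat\beta_j^{(k-1)})^2}\Big\}.
$$
A coordinate that reaches zero stays there, and $0/0=0$. Each minimizer exists and is unique because $l_n$ is concave and nonpositive. The CoxBAR estimator is $\hat\beta=\lim_k\hat\beta^{(k)}$.

### 2.2. Oracle properties

Put $d_n=\sum_i\delta_i$, $\rho_n=\int_0^1h_0(t)\,dt$, $\mu_n=n\rho_n$ and $\pi_j=P(x_j\ne0)$. For $\alpha\in\mathbb R^{p_n}$, let
$$
D(\alpha)=\mu_n\min_{b\in\mathbb R}E\min\{1,(x^T\alpha-b)^2\}.
$$
The information per subject in the oracle model is
$$
\Sigma_{11}=\int_0^1\Big\{s^{(2)}(t)-\frac{s^{(1)}(t)^{\otimes2}}{s^{(0)}(t)}\Big\}h_0(t)\,dt,
\qquad s^{(k)}(t)=E\{Y(t)z^{\otimes k}e^{z^T\beta_{01}}\}.
$$
We use four conditions.

**(C1)** For a constant $C_0$, we have $\rho_n\le C_0$ and, almost surely, $|z^T\beta_{01}|\le C_0$ and $P(T^c=1\mid x)\ge1/C_0$.

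**(C2)** The entries of $y$ are nonnegative integers with sum at most $r_n$, where $r_n\ge1$. Write $L_n=\ln(nr_n)$.

**(C3)** There are $0<a_n\le\min_{j\le q_n}|\beta_{0j}|$ and $\gamma_n>0$ such that $a_n\|z\|\le1/2$ almost surely and
$$D(\alpha)\ge\gamma_n\min(1,\|\alpha_1\|^2/a_n^2)\quad\text{for all }\alpha.$$

**(C4)** $\;q_n^3L_n^3+q_n\lambda_n^2+\xi_n\|\beta_{01}\|^2+L_n\min\{p_n^{(1)},p_n^{(2)}\}=o(\gamma_n)$, where
$$
p_n^{(1)}=\sum_{j>q_n}\min(1,\mu_n\pi_j),\qquad p_n^{(2)}=L_nr_n^2\mu_n^{3/2}/\xi_n .
$$

Under (C1), $\mu_n$ is the order of the number of events, and $\rho_n$ may tend to zero. Condition (C2) holds for every binary design with some $r_n\le p_n$. In (C4), $p_n^{(1)}$ bounds, up to a constant, the expected number of noise covariates carried by at least one failing subject.

Condition (C3) says that the noise covariates cannot imitate the signals. It does not ask that they be distinguishable from one another. For any $a_n$ satisfying its two bounds, one may take
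$$
\gamma_n=\tfrac12\mu_na_n^2\,\mathrm{eigen}_{\min}\{E\,\mathrm{Var}(z\mid y)\},\tag{2.1}
$$
provided this is positive. To see this, let $z'$ be a conditionally independent copy of $z$ given $y$. Then $4D(\alpha)\ge\mu_nE\min[1,\{(z-z')^T\alpha_1\}^2]$. The right side equals $2\mu_n\alpha_1^TE\,\mathrm{Var}(z\mid y)\alpha_1$ when $\|\alpha_1\|\le a_n$, and it is nondecreasing along rays.

**Theorem 2.1 (Oracle properties).** *Suppose that (C1)–(C4) hold and*
$$
\lambda_n\ge\ln\min(p_n,n)+12\ln(q_nr_nL_n).\tag{2.2}
$$

*(a) With probability tending to one, the iterates converge, $\hat\beta_2=0$, and $\hat\beta_1$ has the same signs as $\beta_{01}$.*

*(b) For any unit vectors $\mathbf b_n\in\mathbb R^{q_n}$, $\;\sqrt n\,\mathbf b_n^T\Sigma_{11}^{1/2}(\hat\beta_1-\beta_{01})\to N(0,1)$ in distribution.*

*(c) Any two sequences $\xi_n$ satisfying (C4) give exactly the same estimator with probability tending to one.*

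**Remark 2.1.** Continuous noise covariates can be treated with a larger penalty. Replace (C2) by the assumption that $y$ is any real vector with at most $r_n$ nonzero entries, and replace the minimum in (C4) by $p_n$. Then the conclusions hold for $\lambda_n\ge Cq_nL_n$, where $C$ depends only on $C_0$. No moments of $y$ are needed.

### 2.3. Selection of tuning parameters

The leading term in (2.2) cannot be lowered. Consider a model with one Bernoulli$(1/2)$ signal, $\beta_{01}=1$, $T^c=1$, $h_0\equiv\rho_n\le1$ and $\mu_n\ge\ln^4n$. Let $y$ be binary and independent of $(z,T)$, with at most one nonzero entry. Thus $q_n=r_n=1$.

**Theorem 2.2.** *Suppose that one of the following holds.*

*(a) $\xi_n\le1/(2\ln n)$ and $0<\lambda_n\le\ln\min(p_n,n)-5\ln\ln n$.*

*(b) $\xi_n\le1$, $p_n\to\infty$, $p_n\ln n\le\mu_n$, $\rho_n\le\exp(-\sqrt{\ln p_n})$, and $0<\lambda_n\le(1-\epsilon)\ln p_n$ for a fixed $\epsilon>0$.*

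*Then the law of $y$ can be chosen so that (C1)–(C4) hold and, with probability tending to one, $\inf_k\hat\beta_j^{(k)}>0$ for some noise covariate $j$.*

When $\ln(q_nr_nL_n)=o\{\ln\min(p_n,n)\}$, the critical penalty over this class of designs is therefore $\{1+o(1)\}\ln\min(p_n,n)$. Part (b) shows that the Gaussian value $\frac12\ln p_n$ can fail even with the customary $\xi_n=1$.

Under (C1)–(C4), the choice $\lambda_n=\ln n$ is justified whenever $p_n(q_nr_nL_n)^{12}\le n$. If $q_nr_n=n^{o(1)}$, then $(1+\epsilon)\ln n$ satisfies (2.2) for every $p_n$. The proofs treat $\lambda_n$ pathwise, so they also apply to the censored BIC choice $\lambda_n=\ln d_n$. By part (a), this choice can fail for small $\xi_n$ once $\min(p_n,n)\ge\mu_n\ln^6n$.

### 2.4. CoxBAR for ultrahigh-dimensional data

Suppose that (C1) and (C2) hold, the signals are bounded, $\beta_{01}$ is fixed, and the eigenvalue in (2.1) is bounded away from zero. Then $\gamma_n\asymp\mu_n$. Suppose also that $\mu_n\ge n^c$ for some $c>0$, that $r_n=n^{o(1)}$, and that $\lambda_n=(1+\epsilon)\ln n$.

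With $\xi_n=\mu_n^{3/4}$, Theorem 2.1 applies with no further condition on the number, prevalences or dependence of the noise covariates.

With $\xi_n=1$, it applies whenever $p_n^{(1)}=o(\mu_n/\ln n)$. This covers all $p_n=o(\mu_n/\ln n)$. It also covers arbitrary $p_n$ under a power law $\pi_j\le Cj^{-\nu}$ with $\nu>1$, since then $p_n^{(1)}=O(\mu_n^{1/\nu})$.

## 3. Discussion

CoxBAR has the oracle property in the sparse, rare-event setting for which it was proposed. Rare covariates affect its calibration: a few carriers with coincidental events can keep a noise coefficient away from zero at every iteration.

Our conditions are not weaker than those of Kawaguchi et al. (2017) in every respect. We assume time-independent covariates, bounded signals and a bounded true linear predictor. We do not claim that the signal strength required by (C4) is optimal, nor that the terms $\ln q_n$ and $\ln r_n$ in (2.2) are needed. The constant 12 comes from a counting argument and is not a finite-sample recommendation. Finally, Theorem 2.2 concerns $\xi_n\le1$. A heavily shrunk initial estimator might permit a smaller $\lambda_n$.

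## A. Supplementary Material

### A.1. Proof of Theorem 2.1

The proof rests on five lemmas, each under (C1)–(C4). We drop the subscript $n$ and take $n$ large. Positive constants $c,C$ depend only on $C_0$ and may change between occurrences. Since $\gamma\le\mu\le C_0n$, condition (C4) gives $\mu\to\infty$ and $q\le n$. Put
$$
K_m=L(m+q),\qquad J=\{j>q:\mu\pi_j\le1\},\qquad
\Theta_m=\{\alpha+t\mathbf 1_J:\|\alpha_2\|_0\le m,\ t\in\mathbb R\}.
$$

Let $w_t^\alpha(i)\propto Y_i(t)\exp\{x_i^T(\beta_0+\alpha)\}$ be the fitted probability distribution on the risk set. For $f\in\mathbb R^n$, write $w(f)=\sum_iw(i)f_i$. The symbol $\sum_{\rm ev}$ denotes a sum over observed failures, with $i$ the failing subject and $t$ its failure time. Define
$$
\ell(\alpha)=l_n(\beta_0+\alpha)-l_n(\beta_0)=\sum_{\rm ev}\ln\frac{w_t^\alpha(i)}{w_t^0(i)},\qquad
\ell^\circ=\sup_{g\in\mathbb R^q}\ell(g,0),\qquad
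H(\alpha)=\sum_{\rm ev}\big\|\sqrt{w_t^\alpha}-\sqrt{w_t^0}\big\|^2 .
$$

Call subject $i$ a survivor if $Y_i(1)=1$. By (C1) and Chebyshev's inequality, with probability tending to one,
$$
c\mu\le d\le C\mu,\qquad \sum_iY_i(1)\ge cn,\qquad\text{and hence}\quad c/n\le w_t^0(i)\le C/n\ \text{ whenever }Y_i(t)=1.\tag{A.1}
$$

Let $X$ denote all the covariates. Given the past and a failure at time $t$, the failing subject has distribution $w_t^0$. Successive conditioning gives
$$
E\Big\{\prod_{\rm ev}\frac{v_t(i)}{w_t^0(i)}\,\Big|\,X\Big\}\le1\tag{A.2}
$$
for all predictable weights $v_t\ge0$ of total mass at most one. In particular, $E(e^{\ell(\alpha)}\mid X)\le1$ whenever $\alpha$ is determined by $X$.

By Minkowski's inequality, $\sqrt D$ is subadditive. Also, $D(\alpha)=\mu\mathrm{Var}(x^T\alpha)$ if $|x^T\alpha|\le1/2$ almost surely, and $16D(\alpha)\ge\mu\mathrm{Var}(x^T\alpha)$ if $|x^T\alpha|\le2$ almost surely.

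**Lemma A.1 (Uniform comparison with the population).** *With probability tending to one, for all $m\ge0$, $\alpha\in\Theta_m$ and $b\in\mathbb R$, both $F(x)=I(x^T\alpha>b)$ and $F(x)=\min\{1,(x^T\alpha-b)^2\}$ satisfy*
$$
\sum_iF(x_i)\le2nEF+CK_m,\qquad \sum_iY_i(1)F(x_i)\ge cnEF-CK_m.\tag{A.3}
$$

**Proof.** We use the Vapnik–Chervonenkis relative deviation inequality (Boucheron et al., 2005, Theorem 5.1). If a class of sets has at most $\Pi$ traces on $2n$ points, then with probability at least $1-2\delta$ every set in it satisfies $P_n\le2P+u$ and $P\le2P_n+u$, where $u=4n^{-1}\ln(4\Pi/\delta)$.

On $2n$ points, at most $2nr$ noise coordinates are ever nonzero. By Sauer's lemma, the halfspaces with $\alpha\in\Theta_m$ therefore have at most $(2nr+1)^m(2n+1)^{m+q+2}\le e^{CK_m}$ traces. So do their intersections with $\{Y(1)=1\}$. Take $\delta=e^{-K_m}$, sum over $m$, and use $P\{Y(1)=1\mid x\}\ge c$. This proves (A.3) for indicators. The second function equals $\int_0^1I(|x^T\alpha-b|>\sqrt u)\,du$, so its bounds follow by integration. $\Box$

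For $g\in\mathbb R^q$, put $|g|^2=\mu\mathrm{Var}(z^Tg)$ and $\zeta_i^g=(z_i-Ez)^Tg$. If $\|g\|=a$, then $|g|^2=D(g,0)\ge\gamma\gg K_0$. Lemma A.1 and homogeneity thus give, for all $g$,
$$
|\zeta_i^g|\le\frac{\|g\|}a\le\frac{|g|}{\sqrt\gamma},\qquad
\rho\|\zeta^g\|^2\le C|g|^2,\qquad
\rho\min_b\sum_iY_i(1)(\zeta_i^g-b)^2\ge c|g|^2.\tag{A.4}
$$

**Lemma A.2 (A coarse likelihood bound).** *With probability tending to one, for all $m\ge0$ and $\alpha\in\Theta_m$,*
$$
\ell(\alpha)+\sum_{\rm ev}\Big\{\ln\frac{w_t^0(i)}{w_t^\alpha(i)}-2\ln n\Big\}_++H(\alpha)\le CK_m,\qquad H(\alpha)\ge cD(\alpha)-CK_m.
$$

**Proof.** Let $\Xi(\alpha)$ be the left side of the first inequality. The weights
$$
v_t=\max\Big(\sqrt{w_t^\alpha w_t^0},\,\frac{w_t^0}n\Big)\exp\Big(\tfrac12\big\|\sqrt{w_t^\alpha}-\sqrt{w_t^0}\big\|^2-\frac1n\Big)
$$
have mass at most one. Hence (A.2) gives $E(e^{\Xi(\alpha)/2}\mid X)\le e$.

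Coefficients of identically zero columns do not affect $\Xi$. It therefore suffices to consider $(nr+1)^m$ subspaces, each of dimension at most $m+q+1$. Partition each by the signs of
$$(x_i-x_{i'})^T(\beta_0+\alpha)-k/n,\qquad i,i'\le n,\quad k\in\mathbb Z,\ |k|\le n^2.$$
Since $N$ affine functions on $\mathbb R^s$ have at most $(2N+1)^s$ sign patterns, there are at most $e^{CK_m}$ cells.

On a cell, each $w_t^\alpha(i)$ either stays below $e^{-n}$ or varies by a factor of at most $e^{2/n}$. Thus $\Xi$ varies by at most $C$ on the cell. Markov's inequality at one point of each cell, followed by a union bound over cells and $m$, proves the first inequality.

For suitable $b_t$, the summand of $H(\alpha)$ is $\sum_iw_t^0(i)\{e^{(x_i^T\alpha-b_t)/2}-1\}^2$. This is at least $cn^{-1}\sum_iY_i(1)\min\{1,(x_i^T\alpha-b_t)^2\}$. The second inequality follows from (A.1) and (A.3). $\Box$

Let $\Omega$ be the event on which (A.1) and Lemmas A.1 and A.2 hold. We identify vectors supported on a set $A$ with elements of $\mathbb R^A$.

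**Lemma A.3 (Covering for integer designs).** *Let $A$ be a set of $m\ge1$ noise indices. There is a collection, determined by $X$, of at most $m!\,(CqrL)^{8m}$ cubes of side $1/r$ in $\mathbb R^A$ with the following property on $\Omega$. If $\|\alpha_1\|\le a$, $\alpha_2\in\mathbb R^A$ and $\ell(\alpha)\ge0$, then some $\theta$ in one of the cubes satisfies $\ell(\alpha_1,\theta)\ge\ell(\alpha)-1$.*

**Proof.** In this proof $y_i\in\mathbb Z^m$ denotes the entries of $x_i$ in $A$, and $\eta_i=y_i^T\alpha_2$. The signal part of every linear predictor is bounded by $C_0+1/2$.

*Step 1: moving to a vertex.* For each failing subject $i$, let $i^*$ maximize $\eta$ over the risk set at its failure time, and put $\Delta_i=\eta_{i^*}-\eta_i$. Since $w_t^\alpha(i)\le Ce^{-\Delta_i}$, Lemma A.2 gives
$$\sum_{\rm ev}(\Delta_i-4\ln n)_+\le CK_m.\tag{A.5}$$

Fix a closed orthant containing $\alpha_2$. Consider the $\theta$ in that orthant which satisfy, for every failing $i$ and every $i'$ then at risk,
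$$
(y_{i'}-y_{i^*})^T\theta\ \begin{cases}=\eta_{i'}-\eta_{i^*},&\text{if }i'=i\text{ or }\eta_{i'}-\eta_{i^*}\ge-4\ln n,\\ \le-4\ln n,&\text{otherwise.}\end{cases}
$$
This polyhedron contains $\alpha_2$ and contains no line. Let $\theta$ be one of its vertices.

Each $i^*$ still maximizes the noise predictor over its risk set. After that maximum is subtracted, the numerator of each partial likelihood factor is unchanged. Its denominator is at least $c$ and increases by at most $Cn^{-3}$. Hence $\ell(\alpha_1,\theta)\ge\ell(\alpha)-1$.

At the vertex there are $m$ linearly independent active constraint vectors $v$. Each is a coordinate vector with $v^T\theta=0$, or a difference $y_{i'}-y_{i^*}$. For each failure, only the constraint with $i'=i$ can be active with $|v^T\theta|>4\ln n$. By (A.5), these $m$ vectors satisfy $\sum|v^T\theta|\le CK_m$.

*Step 2: a basis in one more dimension.* Let $i_0$ maximize $y_i^T\theta$ among survivors, and put
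$$\bar y_i=(y_i,1),\qquad\bar\theta=(\theta,-y_{i_0}^T\theta),\qquad G=\{i:\bar y_i^T\bar\theta>0\}.$$
The halfspace defining $G$ contains no survivor. Applying both inequalities in (A.3) gives $|G|\le CK_m$. Moreover, $\bar y_{i^*}^T\bar\theta\ge0$ for every failure, because $i_0$ is always at risk.

Append a zero to each of the $m$ vectors from Step 1. Keep the coordinate vectors. Keep $\bar y_{i'}-\bar y_{i^*}$ if $i'\in G$, in which case $i^*\in G$ as well. If $i'\notin G$, replace this difference by the pair $\bar y_{i'},\bar y_{i^*}$. As $\bar y_{i'}^T\bar\theta\le0\le\bar y_{i^*}^T\bar\theta$, the replacement preserves $\sum|v^T\bar\theta|$.

Together with $\bar y_{i_0}$, these vectors span $\mathbb R^{m+1}$. Extract a basis $V=V_+\cup V_-$. Here $V_-$ consists of vectors $\bar y_i$ with $i\notin G$, while $V_+$ consists of coordinate vectors and vectors $\bar y_i$ or $\bar y_i-\bar y_{i'}$ with $i,i'\in G$. Then
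$$\sum_{v\in V}|v^T\bar\theta|\le CK_m.\tag{A.6}$$

*Step 3: exchanging the basis.* Call $(G,V_+,\sum_{v\in V_-}v)$ the code of the basis. For each possible code, fix one basis $V^*$ of the above form with that code. This choice uses only $X$. Since $\bar y_i^T\bar\theta\le0$ for all $i\notin G$,
$$\sum_{v\in V_-}|v^T\bar\theta|=-\Big(\sum_{v\in V_-}v\Big)^T\bar\theta=\sum_{v\in V_-^*}|v^T\bar\theta| .$$
Thus (A.6) also holds for $V^*$.

We now count the codes. The set $G$ is determined by $\sum_{i\in G}\bar y_i$. Indeed, another set with the same sum also maximizes $\sum\bar y_i^T\bar\theta$ over subsets, so it contains $G$. The last coordinate of the sum shows that it has the same size.

There are $\binom{N+m+1}{m+1}$ nonnegative integer vectors in $\mathbb R^{m+1}$ with coordinate sum at most $N$. Since $K_m\le2qLm$, this leaves at most $(CqrL)^{m+1}$ choices of $G$ and $(Cr)^{m+1}$ choices of the sum over $V_-$. Given $G$, the set $V_+$ comes from a list of at most $CK_m^2$ vectors, so it has at most $(Cmq^2L^2)^{m+1}$ choices.

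*Step 4: volume.* Tile $\mathbb R^{m+1}$ by cubes of side $1/r$. Every $v\in V^*$ has $\|v\|_1\le2r$. Hence each cube meeting the region (A.6) for $V^*$ lies in the same region with a larger $C$. The basis is integral, so $|\det V^*|\ge1$, and the larger region has volume at most $(CK_m)^{m+1}/(m+1)!$. At most $(CqrL)^{m+1}$ cubes are therefore needed per code.

Project these cubes onto $\mathbb R^m$. Their total number is at most $(Cmq^4r^3L^4)^{m+1}\le m!\,(CqrL)^{8m}$. $\Box$

**Lemma A.4 (Profiling out the signals).** *Fix $C_1$. Let $\mathcal B$ be a set, determined by $X$, of at most $e^{C_1K_0}$ noise vectors $\theta$ with $\|\theta\|_0\le q$. There are vectors $\alpha^\theta$, determined by $X$, such that with probability tending to one*
$$\ell(\alpha)\le\ell^\circ+\ell(\alpha^\theta)+1$$
*for all $\theta\in\mathcal B$ and all $\alpha=(\alpha_1,\theta)$ with $\ell(\alpha)\ge-C_1K_0$.*

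**Proof.** Constants may now depend on $C_1$. Put $\omega=(K_0/\gamma)^{1/2}$, so that $\omega K_0\to0$ by (C4). Condition on covariates satisfying (A.3) and (A.4) with $Y_i(1)$ replaced by 1. This event has probability tending to one.

*Step 1: construction.* For $f,f'\in\mathbb R^n$, let $S_t(f)=\sum_iY_i(t)e^{x_i^T\beta_0}f_i$ and
$$
B(f,f')=\sum_{\rm ev}\mathrm{Cov}_{w_t^0}(f,f'),\qquad
\Lambda(f,f')=\int_0^1\Big[S_t(ff')-\frac{S_t(f)S_t(f')}{\max\{S_t(1),c_1n\}}\Big]h_0(t)\,dt .
$$
Choose $c_1$ so that $S_t(1)\ge c_1n$ under (A.1). On that event, $\Lambda$ equals the compensator of $B$.

The form $\bar B=E(\Lambda\mid X)$ is symmetric and bilinear. The bracket in $\Lambda(f,f)$ is at least $cn^{-1}\sum_{i,i'}Y_i(1)Y_{i'}(1)(f_i-f_{i'})^2$, so
$$c\rho\min_b\sum_i(f_i-b)^2\le\bar B(f,f)\le C\rho\|f\|^2.\tag{A.7}$$

By Lemma A.2, on $\Omega$ every $\alpha$ in the statement has $D(\alpha)+H(\alpha)\le CK_0$. For each $\theta$, fix a vector $\bar\alpha=(\bar\alpha_1,\theta)$ with $D(\bar\alpha)\le CK_0$. If there is none, set $\alpha^\theta=0$ and disregard $\theta$. Let $b$ attain the minimum in $D(\bar\alpha)$, and put
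$$\mathcal E=\{i:|x_i^T\bar\alpha-b|>1\},\qquad \bar f_i=(x_i^T\bar\alpha-b)I(i\notin\mathcal E).$$
By (A.3), $\rho|\mathcal E|+\rho\|\bar f\|^2\le CK_0$.

Choose $g_\theta$ so that $f=\bar f+\zeta^{g_\theta}$ is $\bar B$-orthogonal to every $\zeta^g$. By (A.4) and (A.7), $c|g_\theta|^2\le\bar B(\bar f,\bar f)\le CK_0$. Hence $\|f\|_\infty\le2$ and $\rho\|f\|^2\le CK_0$. Set $\alpha^\theta=\bar\alpha+(g_\theta,0)$. Then $x_i^T\alpha^\theta-f_i$ is constant outside $\mathcal E$.

*Step 2: concentration.* Fix $g$ with $|g|^2\le CK_0$ and write $\zeta=\zeta^g$, so $\|\zeta\|_\infty\le C\omega$. We use two inequalities.

- A martingale with jumps bounded by $J_0$ satisfies $P(|M|\ge u,\langle M\rangle\le v)\le2\exp[-u^2/\{2(v+J_0u)\}]$ (van de Geer, 1995, Lemma 2.1).
- A function of independent variables with bounded differences $c_i$ deviates from its mean by $u$ or more with probability at most $2\exp(-2u^2/\sum c_i^2)$ (McDiarmid, 1989).

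The compensated version of $B(f,\zeta)$ has jumps at most $C\omega$ and predictable variation at most $C\omega^2\rho\|f\|^2\le C\omega^2K_0$. Changing $\tilde T_i$ changes $\Lambda(f,\zeta)$ by at most $c_i=C\rho\omega(|f_i|+\|f\|_1/n)$, and $\sum c_i^2\le C\omega^2K_0$.

Since $\bar B(f,\zeta)=0$, it follows that on (A.1)
$$|B(f,\zeta^g)|\le C\omega K_0,\tag{A.8}$$
except with conditional probability $4e^{-C_2K_0}$. Here $C_2$ can be made arbitrarily large by increasing $C$. The left side is the absolute value of a linear function of $g$. A union bound over $\mathcal B$ and a half-net of at most $5^q$ points makes (A.8) uniform in $\theta$ and in $|g|^2\le CK_0$.

*Step 3: expansion.* Write $\alpha=\alpha^\theta+(g,0)$. Subadditivity gives $D(g+g_\theta,0)\le CK_0$. By (C3), $\|g+g_\theta\|\le a$, and therefore $|g|^2\le CK_0$. With $\zeta=\zeta^g$,
$$
\ell(\alpha)-\ell(\alpha^\theta)-\ell(g,0)=-\sum_{\rm ev}\big\{\ln w_t^{\alpha^\theta}(e^\zeta)-\ln w_t^0(e^\zeta)\big\}.\tag{A.9}
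$$

Let $\tilde w_t\propto w_t^0e^f$. It is proportional to $w_t^{\alpha^\theta}$ outside $\mathcal E$. Also, $w_t^{\alpha^\theta}\le Cw_t^\alpha$ and $\tilde w_t\le Cw_t^0$. Consequently,
$$
\sum_{\rm ev}\|w_t^{\alpha^\theta}-\tilde w_t\|_1\le2\sum_{\rm ev}\{w_t^{\alpha^\theta}(\mathcal E)+\tilde w_t(\mathcal E)\}\le C\{\rho|\mathcal E|+H(\alpha)\}\le CK_0 .
$$
Replacing $w_t^{\alpha^\theta}$ by $\tilde w_t$ in (A.9) thus costs at most $C\omega K_0$.

The resulting summand is $\int_0^1\!\int_0^1\mathrm{Cov}_{u,v}(f,\zeta)\,du\,dv$, with covariance taken under the distribution proportional to $w_t^0e^{uf+v\zeta}$. The partial derivatives of the integrand are third central moments, bounded by $C\omega\,w_t^0(f^2+\zeta^2)$. Summing over events shows that (A.9) equals $-B(f,\zeta)+O(\omega K_0)$. By (A.8), this is $o(1)$ uniformly. $\Box$

Put
$$
\kappa=\ln\min(p,n)+11.5\ln(qrL),\qquad \sigma=\frac1{r\sqrt d},\qquad M(\alpha)=\sum_{j>q}\min(1,|\alpha_j|/\sigma).
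$$
Let $Z$ be the set of $j\in J$ for which $x_{ij}=0$ for every failing subject, and let $m^*=p-q-|Z|$. By (C1), $Em^*\le Cp^{(1)}$.

**Lemma A.5 (A sharp likelihood bound).** *With probability tending to one:*

*(a) $\ell(\alpha)\le\ell^\circ+\kappa M(\alpha)$ for all $\alpha$ with $\|\alpha_1\|\le a$;*

*(b) $\ell(\alpha)+c\gamma\min(1,\|\alpha_1\|^2/a^2)\le CL[q+\min\{M(\alpha),m^*\}]$ for all $\alpha$.*

**Proof.** *Step 1: sparse vectors.* We first show that
$$\ell(\alpha)\le\ell^\circ+(\kappa-1)\|\alpha_2\|_0\qquad\text{whenever }\|\alpha_1\|\le a.\tag{A.10}$$
We may assume that $\ell(\alpha)\ge0$ and that the support $A$ of $\alpha_2$ consists of $m\ge1$ nonzero columns. By Lemmas A.2 and A.3, at a cost of 1 in likelihood we may move $\alpha$ into
$$\mathcal C=\{\alpha:\|\alpha_1\|\le a,\ \alpha_2\in Q,\ D(\alpha)\le CK_m\},$$
where $Q$ is one of the cubes. Differences $u$ of points of $\mathcal C$ have $|x^Tu|\le2$. Hence $\mathcal C$ has diameter at most $C$ in the norm
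$$\|u\|_*=\max\Big[\|u_1\|/a,\ r\|u_2\|_\infty,\ \{\mu\mathrm{Var}(x^Tu)/K_m\}^{1/2}\Big]$$
on $\mathbb R^{q+m}$.

If $\|u\|_*\le1$, the variables $f_i=(x_i-Ex)^Tu$ are bounded by 3. By (A.3),
$$\ell(u)+\ell(-u)=-\sum_{\rm ev}\ln\{w_t^0(e^f)w_t^0(e^{-f})\}\ge-C\rho\|f\|^2\ge-CK_m.$$
Lemma A.2 then gives $\ell(u)\ge-CK_m$. Take $\varepsilon=1/(qL)$. For $\|u\|_*\le\varepsilon$, concavity and $\ell(\alpha)\le CK_m$ yield
$$
\ell\{(1-\varepsilon)(\alpha+u)\}\ge(1-\varepsilon)\ell(\alpha)+\varepsilon\,\ell\{(1-\varepsilon)u/\varepsilon\}\ge\ell(\alpha)-Cm.\tag{A.11}
$$

If $m\ge q$, take an $\varepsilon$-net of $\mathcal C$ with at most $(C/\varepsilon)^{2m}$ points. Multiply these points by $1-\varepsilon$ and call the results test points.

If $m<q$, take instead an $\varepsilon$-net of the noise parts of $\mathcal C$ in the quotient norm $\min_{u_1}\|(u_1,u_2)\|_*$. It needs at most $(C/\varepsilon)^m$ points. Multiply them by $1-\varepsilon$, and let $\mathcal B$ collect the results over all $m<q$, $A$ and $Q$. Then $|\mathcal B|\le e^{CK_0}$, and we use the vectors $\alpha^\theta$ of Lemma A.4 as test points.

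In both cases, (A.11) and Lemma A.4 provide a test point $\alpha^\dagger$ with
$$\ell(\alpha)\le\ell^\circ+\ell(\alpha^\dagger)+Cm.$$
The test points are determined by $X$. There are at most $r\min(p,n)$ nonzero noise columns, so the number of test points of order $m$ is at most
$$\frac{\{r\min(p,n)\}^m}{m!}\;m!\,(CqrL)^{8m}(CqL)^{2m}\le\{\min(p,n)(CqrL)^{11}\}^m.$$
By (A.2), the probability that any of them has $\ell(\alpha^\dagger)>m\{\ln\min(p,n)+11.25\ln(qrL)\}$ is at most $(CL^{-1/4})^m$. The sum over $m\ge1$ tends to zero, which proves (A.10).

*Step 2: rounding.* Hold the data fixed. Independently for each $j>q$ with $|\alpha_j|<\sigma$, replace $\alpha_j$ by $\sigma\,\mathrm{sign}(\alpha_j)$ with probability $|\alpha_j|/\sigma$, and by zero otherwise. The resulting vector $\alpha'$ has $E\alpha'=\alpha$ and $E\|\alpha_2'\|_0=M(\alpha)$.

For each $i$, the variables $x_{ij}(\alpha_j'-\alpha_j)$ are independent, centered and bounded by 1, with total variance at most $r^2\sigma^2M(\alpha)$. Any such variable $W$ satisfies $Ee^W\le\exp(EW^2)$. Jensen's inequality therefore gives
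$$
\ell(\alpha)-E\ell(\alpha')=\sum_{\rm ev}E\ln w_t^\alpha\big(e^{x^T(\alpha'-\alpha)}\big)\le dr^2\sigma^2M(\alpha)=M(\alpha).
$$
Averaging (A.10) at $\alpha'$ proves (a). Averaging Lemma A.2, combined with (C3), proves (b) with $M(\alpha)$.

*Step 3: covariates without events.* Replace every $\alpha_j$ with $j\in Z$ by $\min_{j\in Z}\alpha_j$. This leaves the predictors of failing subjects unchanged and does not increase any other predictor. Hence it does not decrease $\ell$. The new vector lies in $\Theta_{m^*}$ and has the same signal part. Lemma A.2 and (C3) now prove (b) with $m^*$. $\Box$

**Proof of Theorem 2.1.** Work on the events of the lemmas. Write $U=\nabla l_n$, $\alpha^{(k)}=\hat\beta^{(k)}-\beta_0$ and $u_j^{(k)}=|\hat\beta_j^{(k)}|/\sigma$. The first-order conditions are
$$\xi\hat\beta^{(0)}=U(\hat\beta^{(0)}),\qquad\lambda\hat\beta_j^{(k)}=(\hat\beta_j^{(k-1)})^2U_j(\hat\beta^{(k)}).\tag{A.12}$$
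Let $\phi(u)=2u$ for $u\le1$ and $\phi(u)=2+2\ln u$ for $u>1$. Put
$$M_k=M(\alpha^{(k)}),\qquad R_k=\sum_{j>q}\big(u_j^{(k)}/u_j^{(k-1)}\big)^2,\qquad\Phi_k=\sum_{j>q}\phi(u_j^{(k)}).$$

Call $k$ *good* if $\|\alpha_1^{(k)}\|\le a/4$. Comparing each objective with its value at $\beta_0$ gives
$$
\ell(\alpha^{(0)})\ge-\xi\|\beta_{01}\|^2/2,\qquad \ell(\alpha^{(k)})\ge\lambda R_k/2-\lambda q\quad\text{if }k-1\text{ is good}.\tag{A.13}
$$

*Step 1: descent.* Suppose that $k-1$ and $k$ are good. By Lemma A.5(b), $\ell^\circ$ is attained at some $g^\circ$ with $\|g^\circ\|^2\le Ca^2qL/\gamma$. The same lemma and (A.13) give
$$\|\alpha_1^{(k)}\|^2\le Ca^2\{LM_k+(L+\lambda)q\}/\gamma.\tag{A.14}$$
By (A.12), the signal part of $U(\hat\beta^{(k)})$ has norm at most $C\lambda\sqrt q/a$. Concavity and Lemma A.5(a) imply
$$
\kappa M_k\ge U(\hat\beta^{(k)})^T\{\alpha^{(k)}-(g^\circ,0)\}\ge\lambda R_k-C\lambda\sqrt q\,\|\alpha_1^{(k)}-g^\circ\|/a .
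$$
With $2\epsilon=1-\kappa/\lambda$, it follows that
$$R_k\le(1-\epsilon)M_k+\frac{CqL}{\epsilon\gamma}+Cq\Big(\frac{L+\lambda}\gamma\Big)^{1/2}.$$

Since $\kappa\le CL$ and $\lambda\ge\kappa+1$, we have $\epsilon\ge c/L$. Also $\epsilon\ge1/4$ if $\lambda\ge2\kappa$. Thus $\epsilon^{-2}(L+\lambda)\le C(L^3+\lambda)$. By (C4) and $q^2\lambda\le q^3+q\lambda^2$, the last two terms above are $o(\epsilon)$. Therefore
$$R_k\le(1-\epsilon)M_k+\epsilon/32.\tag{A.15}$$

The function $\phi$ is convex in $\ln u$, with derivative $2\min(1,u)$ in that variable. Hence
$$\phi(u)-\phi(v)\le2\min(1,u)\ln(u/v)\le(u/v)^2-\min(1,u).$$
The outer inequality also holds for $u=0$. Summing over $j$ gives
$$\Phi_k-\Phi_{k-1}\le R_k-M_k\le-\epsilon(M_k-1/32).\tag{A.16}$$

*Step 2: every index is good.* By passing to subsequences, we may treat the two terms of the minimum in (C4) separately.

If $Lp^{(1)}=o(\gamma)$, then $Lm^*=o_p(\gamma)$. Lemma A.5(b), (A.13) and induction show that all indices are good with probability tending to one. This case does not use (2.2).

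Suppose instead that $Lp^{(2)}=o(\gamma)$. By (C2), $\sum_{j>q}|U_j|\le2dr$ everywhere. So (A.12) gives $M_0\le\Phi_0\le Cr^2\mu^{3/2}/\xi$. Thus $\bar\Phi=\max(1,\Phi_0)$ satisfies $L^2\bar\Phi=o(\gamma)$, and index 0 is good.

Assume that $k-1$ is good and $\Phi_{k-1}\le\bar\Phi$. Separate the coordinates with $u_j^{(k-1)}>1$ and apply Cauchy–Schwarz to the rest. This gives $M_k\le\bar\Phi+(R_k\bar\Phi)^{1/2}$. By Lemma A.5(b) and (A.13),
$$
c\gamma\min(1,\|\alpha_1^{(k)}\|^2/a^2)\le CL(q+M_k)+\lambda q-\lambda R_k/2\le C(L+\lambda)q+CL^2\bar\Phi=o(\gamma).
$$
So $k$ is good. If $M_k\ge1/32$, then $\Phi_k\le\Phi_{k-1}$ by (A.16). Otherwise $\Phi_k=2M_k<1$. This completes the induction.

*Step 3: the noise coefficients vanish.* Since $\Phi_k\ge0$, (A.16) forces $M_k\le1/16$ for some $k$. Then $M_{k+1}\le R_{k+1}^{1/2}/16$, and (A.15) gives $R_{k+1}^{1/2}\le1/4$. Thus $u_j^{(k+1)}\le u_j^{(k)}/4$ for every $j>q$. The argument repeats, so $\hat\beta_2^{(k)}\to0$.

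*Step 4: the signal coefficients converge.* By (A.4), the negative Hessian of $g\mapsto\ell(g,0)$ is at least $c\gamma a^{-2}I$ on $\|g\|\le a/4$. The map $(b,b')\mapsto b/b'^2$ is $Ca^{-2}$-Lipschitz when both arguments are within $a/4$ of $\beta_{0j}$. Subtract the signal equations (A.12) at indices $k$ and $k'$, and use Step 3. The finite number $\Delta=\limsup_{k,k'\to\infty}\|\hat\beta_1^{(k)}-\hat\beta_1^{(k')}\|$ then satisfies $c\gamma\Delta\le C\lambda\Delta$. Since $\lambda=o(\gamma)$, we have $\Delta=0$.

The limit lies within $a/4$ of $\beta_{01}$ and solves
$$U_j(\hat\beta_1,0)=\lambda/\hat\beta_j,\qquad j\le q.\tag{A.17}$$
The same two bounds show that (A.17) has only one solution in this ball. The equation does not involve $\xi$. This proves (a) and (c).

*Step 5: normality.* Change coordinates to
$$\tilde z=(\Sigma_{11}/\rho)^{-1/2}(z-Ez),\qquad\tilde\alpha=(\Sigma_{11}/\rho)^{1/2}(\hat\beta_1-\beta_{01}).$$
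By (C1), $\Sigma_{11}/\rho$ lies between $c\mathrm{Var}(z)$ and $C\mathrm{Var}(z)$. The first inequality in (A.4) then gives $\|\tilde z\|^2\le C\mu/\gamma$, and so $E\|\tilde z\|^4\le Cq\mu/\gamma$.

In these coordinates, let $\tilde U$ and $\tilde I$ be the oracle score and observed information at $\beta_{01}$. The score is a martingale with jumps $o(\sqrt\mu)$, and $E\|\tilde U\|^2\le Cq\mu$.

At each time, the empirical versions of $s^{(0)},s^{(1)},s^{(2)}$ have mean squared Frobenius error at most $Cq/\gamma$, and $\|s^{(1)}\|\le C$. With (A.1), this gives $\|\langle\tilde U\rangle/\mu-I\|_F=O_p\{(q/\gamma)^{1/2}\}$. The difference $\tilde I-\langle\tilde U\rangle$ is a martingale integral whose mean squared Frobenius norm is at most $C\mu E\|\tilde z\|^4$. Hence $\tilde I/\mu-I$ obeys the same bound.

By (A.14), $\max_i|z_i^T(\hat\beta_1-\beta_{01})|\le C\{(L+\lambda)q/\gamma\}^{1/2}=o(q^{-1/2})$. Between $\beta_{01}$ and $\hat\beta_1$, all risk-set weights therefore change by factors $1+o(q^{-1/2})$, and so does the information as a quadratic form. The transformed right side of (A.17) has norm at most $C\lambda(q\mu/\gamma)^{1/2}=o(\sqrt\mu)$. The integral form of Taylor's theorem now gives
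$$\{I+o_p(q^{-1/2})\}\sqrt\mu\,\tilde\alpha=\tilde U/\sqrt\mu+o_p(1),$$
with remainders in operator and Euclidean norm. Consequently,
$$\sqrt n\,\Sigma_{11}^{1/2}(\hat\beta_1-\beta_{01})=\sqrt\mu\,\tilde\alpha=\tilde U/\sqrt\mu+o_p(1).$$
The martingale $\mathbf b_n^T\tilde U/\sqrt\mu$ has uniformly vanishing jumps, and its predictable variation tends to one in probability. By the martingale central limit theorem (see Andersen and Gill, 1982, Appendix I), it converges to $N(0,1)$. This proves (b). $\Box$

**Proof of Remark 2.1.** Lemmas A.1 and A.2 use only the number of nonzero entries of $y$. Lemma A.2 alone gives (A.10) with $\kappa=CqL$. In the rounding step take $\sigma^{-1}=\sqrt d\max(1,\max_{i,j}|x_{ij}|)$, and replace $m^*$ by $p$. Lemma A.5 then holds. For $\lambda\ge2\kappa$, the proof of Theorem 2.1 applies, using the first case of its Step 2. $\Box$

### A.2. Proof of Theorem 2.2

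**Proof.** Let $p'=\min(p,n)-1$. Let $y$ equal each of the first $p'$ coordinate vectors with probability $\pi$, and zero otherwise. Here $L=\ln n$, and (2.1) permits $a=1/2$ and $\gamma=\mu/32$. Both choices of $\pi$ below satisfy $Lp'\pi\to0$. Hence $Lp^{(1)}=o(\gamma)$ and (C1)–(C4) hold.

By the first case of Step 2 above, with probability tending to one the signal coefficient stays within $1/8$ of 1 at every iteration. Also, at least $cn$ survivors have $y=0$.

For a noise covariate $j$, let $d_j$ be the number of failures among its carriers. Put $W_j=n^{-1}\sum_ix_{ij}\bar N(\tilde T_i)$, where $\bar N(t)$ counts all failures up to time $t$. At every iterate,
$$U_j(\beta)\ge d_j-CW_je^{\beta_j}.$$
Suppose that some $b>0$ satisfies
$$d_j-CW_je^b\ge\max(\xi b,\lambda/b).\tag{A.18}$$
If $\hat\beta_j^{(0)}<b$, then (A.12) gives $\xi\hat\beta_j^{(0)}\ge\xi b$, a contradiction. If $\hat\beta_j^{(k)}<b\le\hat\beta_j^{(k-1)}$, it gives $\lambda\hat\beta_j^{(k)}\ge\lambda b$, again a contradiction. Thus $\hat\beta_j^{(k)}\ge b$ for all $k$. It remains to verify (A.18), which we do conditionally on the signals and outcomes.

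(a) Take $\pi=\max\{1/(nL^2),\,L/(p'\mu)\}$. Since $dp'\pi\to\infty$, some failing subject has $y\ne0$ with probability tending to one. Let $j$ be the covariate carried by the first such subject.

That subject's rank among the failures is $O_p\{1/(p'\pi)\}$, so it contributes $O_p(L^2/p')$ to $W_j$. The number of other carriers of $j$ has conditional mean at most $n\pi$. If $n\pi=L^{-2}$, there are none with probability tending to one. Otherwise they contribute $O_p(\mu\pi)=O_p(L/p')$. Thus $W_j=O_p(L^2/p')$.

Take $b=\ln p'-4\ln L$. With probability tending to one, the left side of (A.18) is at least $1-1/L$. Moreover, $\xi b\le1/2$ and $b(1-1/L)\ge b-1\ge\lambda$. So (A.18) holds.

(b) Let $\nu=\lceil\sqrt{\ln p}\,\rceil$, and choose $\pi$ so that $\mu\pi=\nu^2p^{-1/\nu}$. This quantity tends to zero, and $Lp'\pi\le\mu\pi$. The counts $d_j$ are multinomial, and
$$P(d_j\ge\nu)\ge\binom d\nu\pi^\nu(1-\pi)^d\ge\frac{(c\nu)^\nu}{2p}.$$
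Multinomial counts satisfy $P(d_j<\nu\text{ for all }j)\le\prod_jP(d_j<\nu)$ (Mallows, 1968). Hence some $j$ has $d_j\ge\nu$ with probability tending to one. Take the first such $j$.

This choice does not involve the censored subjects, so $j$ has $O_p(n\pi)$ censored carriers. Since $\rho\le p^{-1/\nu}$,
$$W_j\le C\rho d_j+O_p(\mu\pi)=O_p(d_j\nu p^{-1/\nu}).$$
Take $b=\nu^{-1}\ln p-3\ln\nu$. With probability tending to one, the left side of (A.18) is at least $d_j(1-1/\nu)\ge\nu-1$. Finally, $\xi b\le\nu-1$ and $b(\nu-1)=\{1-o(1)\}\ln p\ge\lambda$. So (A.18) holds. $\Box$
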